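\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PG}{\mathrm{PG}}
\newcommand{\TK}{\mathrm{Ticket}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Strict Robustness for Learning-Augmented\\
Preemptive FIFO Buffer Management}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much worst-case performance must be given up in order to follow a prediction in a preemptive FIFO buffer of size $B$. Hsieh and Liang (2026) gave a $1$-consistent algorithm that is $\sqrt3$-robust up to an additive term, which can be the value of a full buffer. They asked what robustness is compatible with perfect consistency. We show that without the additive term the answer lies between $B$ and $B+2$.

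More generally, for every integer $0\le k<B/2$ we give a deterministic algorithm that satisfies both
\[
 v(\OPT)\le \Bigl(1+\frac kB\Bigr)v(\ALG)+D
 \qquad\text{and}\qquad
 v(\OPT)\le\Bigl(\frac{B}{2k+1}+2\Bigr)v(\ALG)
\]
on every input. Here $D$ is the value of the optimal packets that the prediction misses. For $k=o(B)$, the second ratio is optimal, including its leading constant, among deterministic algorithms that satisfy the first inequality. If only $(1+\eps)$-consistency is required, the optimal robustness is $\Theta(\min\{B,1/\eps\})$ for deterministic algorithms and $\Theta(\min\{B,1/\sqrt\eps\})$ for randomized ones. A variant with a fallback is also asymptotically $\sqrt3$-robust.
\end{abstract}

\section{Introduction}
A Quality of Service (QoS) switch that receives packets faster than it can forward them must choose which ones to lose. In the \emph{preemptive FIFO buffer management problem}, valued packets arrive online at a buffer with $B$ places. One packet is transmitted per step, in order of arrival, and stored packets may be dropped at any time. The goal is to maximize the transmitted value. The best published deterministic competitive ratio is $\sqrt3$~\cite{EW}, and the lower bound for large buffers is $1.419$~\cite{KMS}.

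Hsieh and Liang~\cite{HL} introduced predictions to this problem. Their main result is an algorithm that is $1$-consistent, smooth in an output-based error $\eta$, and asymptotically $\sqrt3$-robust. Two issues remain. First, the robustness bound has an additive term: the value in the optimal buffer when the algorithm abandons the prediction. This term is negligible for long inputs with bounded values, but it can be almost the whole optimum when one burst dominates. Second, the error-dependent bound is derived only for runs in which the prediction is never abandoned. Hsieh and Liang leave open the lower bound on the robustness of $1$-consistent algorithms and the resulting tradeoff. We answer this question with guarantees that hold on every run and have no additive buffer term.

\subsection{Our Results}
Let $D\le\eta$ be the false-negative part of the error of~\cite{HL}. We call an algorithm \emph{$\alpha$-smooth} if $v(\OPT)\le\alpha\,v(\ALG)+D$ always holds. This implies $\alpha$-consistency. We call it \emph{strictly $R$-robust} if $v(\OPT)\le R\,v(\ALG)$ always holds.

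\begin{itemize}
\item For every integer $0\le k<B/2$, Algorithm~\ref{alg:ticket} is deterministic, $(1+k/B)$-smooth, and strictly $\bigl(\frac{B}{2k+1}+2\bigr)$-robust (Theorem~\ref{thm:main}).

\item Every deterministic $(1+k/B)$-smooth algorithm has strict robustness at least $\bigl(1-15(k/B)^{1/3}\bigr)\frac{B}{2k+1}$ (Theorem~\ref{thm:lb-smooth}). Hence the optimal robustness of deterministic $(1+\eps)$-smooth algorithms is $(1+o(1))/(2\eps)$ as $\eps\to0$ and $\eps B\to\infty$.

\item Every $1$-consistent algorithm, even a randomized one, has strict robustness at least $B$ (Theorem~\ref{thm:lb-cons}). So the additive term in~\cite{HL} cannot be removed. For $\eps>0$, randomization gives a quadratic improvement: a $(1+\eps)$-smooth algorithm can be strictly $(2/\sqrt\eps+3)$-robust (Corollary~\ref{cor:rand}). All our bounds have the optimal order even among algorithms that are merely consistent.

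\item Adding a fallback preserves consistency, increases strict robustness by an arbitrarily small factor, and gives asymptotic $\sqrt3$-robustness (Corollary~\ref{cor:fallback}). For this variant alone, smoothness is restricted to runs without a switch, as in~\cite{HL}. With $k=0$, one algorithm thus has the three guarantees of~\cite{HL}, with $D$ in place of $\eta$, together with nearly optimal strict robustness.
\end{itemize}

We do not improve the prediction-free ratio $\sqrt3$. Table~\ref{tab} summarizes the bounds.

\begin{table}[ht]
\caption{Bounds on strict robustness proved in this paper ($0<\eps<1/2$).}
\label{tab}
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llcc}
\hline\hline
\textbf{Algorithms}&\textbf{Requirement}&\textbf{Upper Bound}&\textbf{Lower Bound}\\
\hline
Either type&$1$-consistent&$B+2$&$B$\\
Deterministic&$(1+k/B)$-smooth&$\frac B{2k+1}+2$&$\bigl(1-15(k/B)^{1/3}\bigr)\frac B{2k+1}$\\
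Deterministic&$(1+\eps)$-consistent&$\min\{B,1/\eps\}+2$&$1/(12\eps+3/B)$\\
Randomized&$(1+\eps)$-consistent&$\min\{B+2,\,2/\sqrt\eps+3\}$&$1/(7\sqrt\eps+3/B)$\\
\hline\hline
\end{tabular}
\end{table}

\subsection{Related Work}
\paragraph{The FIFO Buffer Management Problem.}
\textsc{Greedy}, which evicts a least valuable packet on overflow, is $2$-competitive~\cite{KLM}. Kesselman, Mansour and van Stee~\cite{KMS} went below $2$ with \textsc{Preemptive Greedy} ($\PG$), in which an arrival may remove an early, cheaper packet even when there is room. Bansal et al.~\cite{BFK} reached $1.75$, and Englert and Westermann~\cite{EW} reached $\sqrt3$.

We borrow three ideas from this literature. The first is the early removal of packets in $\PG$. The second is the analysis of one value threshold at a time, as in the zero-one principle of Azar and Richter~\cite{AR}. The third is the lower-bound pattern of a burst, a stream of better packets, and another burst~\cite{KLM,KMS}.

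\paragraph{Online Algorithms with Predictions.}
Consistency and robustness were introduced in~\cite{LV,PSK}, and Benomar and Perchet~\cite{BP} study their conflicts with smoothness. The closest work is~\cite{HL}, from which we take the prediction model, the error measure, and the buffer-clearing fallback.

For packet scheduling with deadlines, Liang, Stein and Wei~\cite{LSW} obtain $1$-consistency with constant robustness by testing against the optimum of the input seen so far. Our fallback uses a test of that kind, but our lower bounds show that constant strict robustness is impossible for $1$-consistent FIFO algorithms. Addanki, Pacut and Schmid~\cite{APS} use per-packet predictions for shared buffers. Karavasilis~\cite{Kar} combines an error-dependent bound with strict robustness for revocable interval selection. His algorithm uses marks that are inherited on replacement, as our tickets are.

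\section{Preliminaries}
\subsection{Problem Definition}
The buffer holds at most $B$ packets, and each packet $p$ has a value $v(p)>0$. Every step has two phases.
\begin{enumerate}
\item \emph{Arrival phase.} Packets arrive one at a time. Each is rejected or appended at the tail, and stored packets may be dropped.
\item \emph{Transmission phase.} The packet at the head, if there is one, is transmitted.
\end{enumerate}
Inputs are finite, and steps continue until the buffer is empty. An \emph{event} is a single arrival or a transmission phase.

A set of packets is \emph{feasible} if some schedule transmits all of it. Equivalently, its packets can be assigned to distinct steps, each within the $B$ steps that start with its arrival step. Indeed, these windows have equal length, so any such assignment can be reordered by arrival. Subsets of feasible sets are feasible.

\subsection{Notation}
We write $\OPT(\sigma)$ for a most valuable feasible subset of the input $\sigma$, with ties broken by any fixed rule. The algorithm is given a predicted input $\hat\sigma$ in advance and transmits the set $\ALG(\sigma,\hat\sigma)$. We omit arguments when they are clear, and $\sigma_{\le t}$ denotes the input cut off after step $t$.

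An arriving packet is \emph{recommended} if it belongs to $\OPT(\hat\sigma)$. Let $P$ be the set of recommended packets in $\sigma$. This set is feasible.

Given a threshold $x>0$, a packet is \emph{heavy} if its value is at least $x$. For a set $X$ of packets, let $X_x$ be the number of heavy packets in $X$. Then
\begin{equation}\label{eq:layer}
 v(X)=\int_0^\infty X_x\,dx .
\end{equation}

\subsection{Prediction Error and Performance Metrics}
The error of~\cite{HL} is $\eta=v(\OPT(\sigma)\triangle\OPT(\hat\sigma))$. We use only its false-negative part
\[
 D=v\bigl(\OPT(\sigma)\setminus\OPT(\hat\sigma)\bigr)\le\eta .
\]

\begin{definition}
An algorithm is
\begin{itemize}
\item \textbf{$\alpha$-consistent} if $v(\OPT)\le\alpha\,v(\ALG)$ whenever $\sigma=\hat\sigma$;
\item \textbf{$\alpha$-smooth} if $v(\OPT)\le\alpha\,v(\ALG)+D$ for all $\sigma,\hat\sigma$;
\item \textbf{strictly $R$-robust} if $v(\OPT)\le R\,v(\ALG)$ for all $\sigma,\hat\sigma$;
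\item \textbf{asymptotically $\beta$-robust} if $v(\OPT)\le\beta\,v(\ALG)+O(BM)$ for all $\sigma,\hat\sigma$, where $M$ is the largest value in $\sigma$.
\end{itemize}
For randomized algorithms, $v(\ALG)$ is replaced by its expectation, and the adversary is oblivious.
\end{definition}

\section{Algorithms}
We begin with the rule that trusts the prediction completely. It is not robust, but it serves as the reference for the analysis of our main algorithm.

\subsection{A 1-Smooth, but Non-Robust Algorithm}
The \emph{reference queue} accepts exactly the recommended packets. Since $P$ is feasible, its length $q$ never exceeds $B$, and it transmits all of $P$. It is $1$-smooth because
\begin{equation}\label{eq:PD}
 v(\OPT)\le v(P)+D .
\end{equation}
It earns nothing if no recommended packet arrives.

A robust algorithm must also keep some other packets. Transmitting them delays the recommended packets behind them, and a later burst can turn this delay into a loss. We therefore need to keep many other packets while causing little delay.

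\subsection{A Smooth and Strictly Robust Algorithm}
Each recommended arrival creates a \emph{ticket}, which is held by a stored packet of at least the same value. A stored packet without a ticket is \emph{plain}. Unrecommended arrivals are treated greedily, with a reduced capacity $m$. A recommended arrival enters a \emph{contest} against at most $c$ plain packets, starting from the head.

\begin{algorithm}[ht]
\caption{$\TK(m,c)$, for integers $1\le m\le B$ and $c\ge1$}
\label{alg:ticket}
\ForEach{arriving packet $p$}{
 \eIf{$p$ is not recommended}{
  append $p$ as a plain packet\;
  \If{more than $m$ packets are stored}{
   evict a least valuable packet\;
   if it held a ticket, pass the ticket to the first plain packet\;
  }
 }{
  \For(\tcp*[f]{contest}){at most $c$ rounds, while a plain packet exists}{
   let $u$ be the first plain packet\;
   \lIf{$v(u)\ge v(p)$}{give $u$ a ticket, discard $p$, and end this arrival}
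   \lElse{discard $u$}
  }
  append $p$ with a ticket\;
  \If{more than $B$ packets are stored}{
   evict a least valuable packet; its ticket is \emph{lost}\;
  }
 }
}
In every transmission phase, transmit the head together with its ticket, if any\;
\end{algorithm}

Appending and evicting form a single decision. We reserve the word \emph{discard} for contests and \emph{evict} for the removal of a least valuable packet. Between events, the following invariant holds:
\begin{equation}\label{eq:size}
 \text{if some stored packet is plain, then at most $m$ packets are stored.}
\end{equation}
Indeed, a recommended arrival that finds a plain packet does not increase the number of stored packets. Neither does an unrecommended arrival that finds at least $m$ packets, and if those all hold tickets, it leaves no plain packet. In particular, a ticket is lost only when all packets hold tickets, and no arrival causes both a discard and an eviction.

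\begin{theorem}\label{thm:main}
For every integer $0\le k<B/2$, $\TK(2k+1,1)$ is $(1+k/B)$-smooth and strictly $\bigl(\frac B{2k+1}+2\bigr)$-robust.
\end{theorem}

\paragraph{The Contest Rule.}
Let $f$ be the number of tickets in the buffer. We call $f-q$ the \emph{lag}. Suppose one recommended packet arrives per step. Then up to $c+1$ plain packets disappear per step, of which only one is transmitted. This suggests that $m$ plain packets cause a lag of only $m/(c+1)$. The next lemma, proved in Section~\ref{sec:lag}, confirms this for all inputs.

\begin{lemma}[Lag Lemma]\label{lem:lag}
Between events, $0\le f-q\le\lfloor m/(c+1)\rfloor$. The lag increases only when a plain packet is transmitted, and then by one. It decreases by one whenever a ticket is lost.
\end{lemma}

\section{Analysis of Algorithm~\ref{alg:ticket}}
We fix a threshold $x$, compare numbers of heavy packets, and integrate using~\eqref{eq:layer}.

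\subsection{Analysis of Consistency and Smoothness}
\begin{lemma}\label{lem:prefix}
If, between events, the first $j$ stored packets are heavy and hold tickets, then each of the next $j$ transmission phases transmits a heavy packet.
\end{lemma}
\begin{proof}
It suffices to show that arrivals preserve the hypothesis. A contest never discards a ticket holder. Suppose one of the first $j$ packets is evicted. Then all stored packets are heavy, and at least $j$ remain, because one was just appended. Either they all hold tickets, or the first plain packet receives the ticket of the evicted one. In both cases the first $j$ packets hold tickets again.
\end{proof}

\begin{theorem}\label{thm:smooth}
Let $k=\lfloor m/(c+1)\rfloor$. Then $\TK(m,c)$ satisfies $v(P)\le(1+k/B)\,v(\ALG)$. In particular, it is $(1+k/B)$-smooth and $(1+k/B)$-consistent.
\end{theorem}
\begin{proof}
The value of a ticket's holder never decreases. So the ticket created by a heavy recommended packet is either transmitted with a heavy packet or lost with one. Call the loss of a ticket with a heavy holder a \emph{heavy loss}.

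A \emph{run} is a maximal sequence of consecutive steps in which the algorithm transmits heavy packets. After a heavy loss, the buffer contains $B$ heavy ticket holders. By Lemma~\ref{lem:prefix}, the loss therefore occurs in a run of at least $B$ steps. Hence at most $\ALG_x/B$ runs contain a heavy loss.

Consider such a run, and let $j$ be the number of plain packets transmitted in it. By Lemma~\ref{lem:lag}, the lag starts at no more than $k$, increases at most $j$ times, and stays nonnegative. So the run contains at most $k+j$ losses. The $j$ plain packets are heavy, and they are distinct from the transmitted ticket holders. Summing over runs gives
\[
 P_x\le\ALG_x+k\cdot\frac{\ALG_x}{B}.
\]
Integrating over $x$ proves the first claim, and~\eqref{eq:PD} gives the rest.
\end{proof}

\subsection{Analysis of the Contest Rule}\label{sec:lag}
\begin{proof}[Proof of Lemma~\ref{lem:lag}]
An unrecommended arrival changes neither $f$ nor $q$. A recommended arrival increases both by one, unless a ticket is lost. In that case the lag drops by one, and afterwards $f=B\ge q$. Transmitting a ticket holder leaves the lag unchanged if $q\ge1$. If $q=0$, it decreases the lag but leaves it nonnegative. By induction $f\ge q$, so nothing changes when the algorithm idles. Finally, transmitting a plain packet increases the lag by one if $q\ge1$, and leaves it unchanged otherwise.

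It remains to prove the upper bound. For a stored plain packet $u$, let $r$ be the number of plain packets up to and including $u$, and let $g$ be the number of ticket holders ahead of $u$. We claim that
\[
 \Phi(u):=r+(c+1)f-cg-q\le m .
\]
Just after its own arrival, $u$ is last. Then $g=f$, and $\Phi(u)=r+f-q\le m$ by~\eqref{eq:size}. Now consider a later event after which $u$ is still stored and plain.
\begin{itemize}
\item \emph{An unrecommended arrival.} Here $f$ and $q$ are unchanged, and $r$ does not increase. If a ticket is passed, its new holder is ahead of $u$. So $g$ does not decrease.
\item \emph{A recommended arrival.} Both $f$ and $q$ increase by one, which adds $c$ to $\Phi(u)$. Either $c$ plain packets ahead of $u$ are discarded, or a packet ahead of $u$ receives a ticket. Each alternative subtracts at least $c$.
\item \emph{A transmission phase.} The change in $q$ adds at most one. If the head is plain, $r$ drops by one. Otherwise $f$ and $g$ both drop by one. Each alternative subtracts one.
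\end{itemize}
So $\Phi(u)$ never increases, which proves the claim.

Suppose a plain packet $u$ is transmitted while $q\ge1$. Just before this, $r=1$ and $g=0$, so $(c+1)f\le m-1+q$. The new lag $f-q+1$ therefore satisfies
\[
 (c+1)(f-q+1)\le m-1+q-(c+1)(q-1)=m-c(q-1)\le m.\qedhere
\]
\end{proof}

\subsection{Analysis of Robustness}
\begin{theorem}\label{thm:robust}
On every input, $\TK(m,1)$ satisfies $v(\OPT)\le(B/m+2)\,v(\ALG)$, and $\TK(B,c)$ satisfies $v(\OPT)\le2\,v(\ALG)+(2c-1)\,v(P)$.
\end{theorem}
\begin{proof}
Heavy packets are dropped in two kinds of events.

A \emph{clash} is a contest that discards $e\ge1$ heavy packets, counting the arriving packet if it is discarded. In a clash, the arriving packet is heavy and $e\le c$. Let $\Delta$ be the total number of clashes. Each clash increases the number of stored heavy ticket holders by one. That number decreases only when a heavy packet is transmitted, and it ends at zero. Hence
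\begin{equation}\label{eq:clash}
 \Delta\le\min\{\ALG_x,P_x\}.
\end{equation}

A \emph{saturation} is an arrival at which a heavy packet is evicted. It does not change the number of stored heavy packets. Afterwards, at least $m$ packets are stored, and all of them are heavy.

Cut the sequence of events just after every saturation. The last interval extends until the buffers of both $\ALG$ and $\OPT$ are empty for good. For an interval $I$, define:
\begin{itemize}
\item $a^-$ and $a^+$, the numbers of heavy packets that $\ALG$ stores at its start and at its end;
\item $o$, the number of heavy packets that $\OPT$ transmits in $I$;
\item $\Delta_I$, the number of clashes in $I$;
\item $w$, the number of heavy packets that $\ALG$ transmits in $I$, plus the sum of $e-1$ over the clashes in $I$.
\end{itemize}
Let $N$ be the number of heavy arrivals in $I$, excluding a closing saturation. Counting heavy packets gives $N=w+\Delta_I+a^+-a^-$. Since $N\ge\Delta_I$ and $o\le B+N$, we obtain
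\begin{equation}\label{eq:crude}
 a^--a^+\le w
 \qquad\text{and}\qquad
 o+a^--a^+\le B+w+\Delta_I .
\end{equation}
We claim that every interval satisfies
\begin{equation}\label{eq:interval}
 o+a^--a^+\le\Bigl(1+\frac Bm\Bigr)w+\Delta_I .
\end{equation}
In the first interval $\OPT$ starts empty, so $o\le N$, which gives~\eqref{eq:interval}. If $w\ge m$, then~\eqref{eq:interval} follows from~\eqref{eq:crude}.

So let $I$ be a later interval with $w<m$. Then $a^-\ge m$, and $a^+\ge a^--w>0$. Thus $I$ is not the last interval, so it ends with a saturation and $a^+\ge m$. Let $\tau\ge o$ be the number of transmission phases in $I$. As $m\le B$, it suffices to show $\tau+a^--a^+\le2w$.

\emph{Case 1: $a^->m$.} By~\eqref{eq:size}, all packets stored at the start hold tickets. By Lemma~\ref{lem:prefix}, the next $a^-$ transmissions are heavy. Since $w<a^-$, this forces $\tau\le w$. Adding $a^--a^+\le w$ gives the bound.

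\emph{Case 2: $a^-=m$.} Here $a^-\le a^+$, so we need only $\tau\le2w$. Color the $m$ initial packets red. Whenever a contest discards a red packet and then appends the arriving packet, color that packet red too. Call this a \emph{renewal}.

Red packets are heavy, so none is evicted before the closing saturation. A clash reduces the number of red packets by at most $e-1$: if it discards a red packet, then either it is a renewal, or the arriving packet is one of its $e$ heavy discards. Hence at least $m-w\ge1$ red packets are stored until the closing saturation. In particular, $\ALG$ never idles in $I$. It transmits at most $w$ red packets, and we show that it transmits at most $w$ others.

If there is no renewal, the red packets stay ahead of all others, and no other packet is transmitted. Otherwise, consider the last renewal. The red packet it discards is plain, so it is one of the initial packets. That packet was ahead of every non-red packet, so no non-red packet has been transmitted yet. Just after the renewal, at most $m$ packets are stored by~\eqref{eq:size}, and so at most $w$ of them are not red. Every later arrival is behind all red packets and is not transmitted in $I$. This proves $\tau\le2w$, and with it~\eqref{eq:interval}.

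Now sum~\eqref{eq:interval} over all intervals. The terms $a^--a^+$ cancel, leaving
\[
 \OPT_x\le\Bigl(1+\frac Bm\Bigr)\bigl(\ALG_x+(c-1)\Delta\bigr)+\Delta .
\]
By~\eqref{eq:clash}, we may use $\Delta\le\ALG_x$ when $c=1$ and $\Delta\le P_x$ when $m=B$. Integrating over $x$ proves both bounds.
\end{proof}

Theorem~\ref{thm:main} follows from Theorems~\ref{thm:smooth} and~\ref{thm:robust} with $m=2k+1$ and $c=1$. For $0<\eps<1/2$, the choice $k=\lfloor\eps B\rfloor$ has $2k+1\ge\max\{1,\eps B\}$. It gives a $(1+\eps)$-smooth algorithm with strict robustness at most $\min\{B,1/\eps\}+2$.

\subsection{Randomization and a Fallback Framework}
One random choice at the start gives a quadratically better tradeoff.

\begin{corollary}\label{cor:rand}
For every integer $c\ge1$, there is a randomized algorithm that is $(1+1/c^2)$-smooth and strictly $(2c+1)$-robust. Taking $c=\lceil1/\sqrt\eps\,\rceil$ gives $(1+\eps)$-smoothness and strict robustness $2/\sqrt\eps+3$.
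\end{corollary}
\begin{proof}
Run $\TK(B,c)$ with probability $2/(2c+1)$, and $\TK(1,1)$ otherwise. By Theorem~\ref{thm:smooth}, these earn at least $\frac{c+1}{c+2}v(P)$ and $v(P)$, respectively. Thus
\[
 \mathbb E[v(\ALG)]\ge\Bigl(1-\frac{2}{(2c+1)(c+2)}\Bigr)v(P)\ge\frac{v(P)}{1+1/c^2},
\]
and smoothness follows from~\eqref{eq:PD}. By Theorem~\ref{thm:robust},
\[
 \mathbb E[v(\ALG)]\ge\frac{v(\OPT)-(2c-1)v(P)}{2c+1}+\frac{2c-1}{2c+1}\,v(P)=\frac{v(\OPT)}{2c+1}.\qedhere
\]
\end{proof}

Next we add the buffer-clearing fallback of~\cite{HL}, with a different switching test. Englert and Westermann~\cite{EW} prove that $\PG$ with parameter $2+\sqrt3$ is $\sqrt3$-competitive. Its decisions are invariant under scaling of the values, so the bound holds with no additive constant. The following corollary therefore applies with $\beta=\sqrt3$.

\begin{corollary}\label{cor:fallback}
Let $0\le k<B/2$ be an integer, $\alpha=1+k/B$, $R=\frac B{2k+1}+2$, and $0<\delta<1$. Let $\mathcal A$ be a deterministic strictly $\beta$-competitive algorithm with $\alpha\le\beta\le R$. There is a deterministic algorithm that starts as $\TK(2k+1,1)$, switches to $\mathcal A$ at most once, and
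\begin{enumerate}
\item is $\alpha$-consistent, with $v(\OPT)\le\alpha\,v(\ALG)+D$ on every run without a switch;
\item is strictly $R/(1-\delta)$-robust;
\item satisfies $v(\OPT)\le\beta\,v(\ALG)+(1+4/\delta)BM$, and so is asymptotically $\beta$-robust.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $S_t$ be the value transmitted through step $t$, let $O_t=v(\OPT(\sigma_{\le t}))$, and let $U_t$ be $B$ times the largest value in $\sigma_{\le t}$. At the end of the first step $t$ with
\begin{equation}\label{eq:test}
 O_t>\beta S_t+4U_t/\delta ,
\end{equation}
clear the buffer and run $\mathcal A$ on the remaining input. Let $F$ be the value that $\mathcal A$ earns. After a switch at step $t$ we have $v(\ALG)=S_t+F$ and $v(\OPT)\le O_t+\beta F$. Without a switch, the bounds in (1) and (2) follow from Theorem~\ref{thm:main}, and (3) holds because~\eqref{eq:test} fails in the last step. So assume a switch at step $t$.

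(1) We show that $D>0$, so that $\sigma\ne\hat\sigma$. Let $P'$ be the set of recommended packets in $\sigma_{\le t}$. A schedule can follow $\OPT(\sigma_{\le t})$ through step $t$, clear its buffer, and then transmit $P\setminus P'$. Hence $v(\OPT)\ge O_t-U_t+v(P)-v(P')$. Theorem~\ref{thm:smooth} applied to $\sigma_{\le t}$ gives $v(P')\le\alpha(S_t+U_t)$. With~\eqref{eq:PD} and~\eqref{eq:test}, we get $D\ge O_t-\alpha S_t-3U_t>0$.

(2) We first show that $O_t\le RS_t+4U_t$. Repeat the proof of Theorem~\ref{thm:robust} for $\sigma_{\le t}$, but end the last interval after step $t$. At each threshold $x\le U_t/B$, this adds four terms, each at most $B$:
\begin{itemize}
\item the last interval uses~\eqref{eq:crude} instead of~\eqref{eq:interval};
\item its final count $a^+$ does not cancel;
\item $\Delta$ may exceed the number of heavy transmissions by the number of ticket holders still stored;
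\item $\OPT$ may still store packets.
\end{itemize}
Integrating gives the inequality. By~\eqref{eq:test}, $4U_t<\delta O_t$, so $O_t\le RS_t/(1-\delta)$. Together with $\beta\le R$, this proves (2).

(3) Since~\eqref{eq:test} failed at step $t-1$ (with $O_0=0$), we have $O_t\le O_{t-1}+BM\le\beta S_t+(1+4/\delta)BM$.
\end{proof}

\section{Lower Bounds}
In both constructions, the actual input is the prediction or a prefix of it. Until the prefix ends, the algorithm cannot tell the two apart.

\subsection{Consistent Algorithms}
\begin{theorem}\label{thm:lb-cons}
Let a possibly randomized algorithm be $(1+\eps)$-consistent and strictly $R$-robust. If $\eps=0$, then $R\ge B$. In general $R\ge1/(7\sqrt\eps+3/B)$, and if the algorithm is deterministic, then $R\ge1/(12\eps+3/B)$.
\end{theorem}
\begin{proof}
We may assume $\eps<1/4$, since otherwise the bounds are below $1$. Fix $h>1$ and an integer $1\le n\le B$. In $\hat\sigma$, one packet of value $h$ arrives in each of the steps $1,\dots,n$. In step $1$ it is preceded by $B-1$ packets of value $1$. In step $n+1$, another $B$ packets of value $h$ arrive. The optimum is $(n+B)h$.

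Let $\pi$ be the probability that the algorithm transmits no packet of value $h$ in the first $n$ steps. In that event it falls short of the optimum by at least $n(h-1)$. Consistency therefore gives
\[
 \pi n(h-1)\le\eps(n+B)h\le2\eps Bh .
\]
Now let $\sigma=\hat\sigma_{\le n}$, whose optimum is at least $B$. Once a packet of value $h$ is transmitted, all packets of value $1$ are gone. So the algorithm earns at most $n-1+nh+\pi B$ in expectation, and
\[
 \frac1R\le\frac{n-1+nh}{B}+\pi .
\]
If $\eps=0$, then $\pi=0$, and taking $n=1$ and $h\to1$ gives $R\ge B$. Otherwise take $h=2$, so that $\pi\le4\eps B/n$ and $1/R\le3n/B+\pi$. The choice $n=\lceil B\sqrt\eps\,\rceil$ gives the randomized bound. For a deterministic algorithm, $n=\lfloor4\eps B\rfloor+1$ forces $\pi<1$ and hence $\pi=0$, which gives the last bound.
\end{proof}

\begin{remark}
The construction works at every scale. So Theorem~\ref{thm:lb-cons} still holds if robustness allows an additive constant that is independent of the packet values. An asymptotic guarantee as in~\cite{HL} thus needs an additive term that grows with $M$.
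\end{remark}

\subsection{Smooth Algorithms}
To obtain the exact leading constant, we build up lag over many rounds. Robustness forces the algorithm to fall slightly further behind in each round. Smoothness then prevents it from catching up while the values jump to a scale at which its earlier earnings are negligible.

\begin{theorem}\label{thm:lb-smooth}
Let $k\ge0$ be an integer. If a deterministic algorithm is $(1+k/B)$-smooth and strictly $R$-robust, then
\[
 R\ge\Bigl(1-15\Bigl(\frac kB\Bigr)^{1/3}\Bigr)\frac{B}{2k+1}.
\]
\end{theorem}
\begin{proof}
Put $\eps=k/B$, and fix $0<\gamma\le1/10$ with $\gamma^3\ge3\eps$. We prove
\begin{equation}\label{eq:goal}
 R\ge(1-10\gamma)\frac B{2k+1}.
\end{equation}
This suffices. For $k=0$, let $\gamma\to0$. For $k\ge1$, take $\gamma=(3\eps)^{1/3}$; if this exceeds $1/10$, the bound in the theorem is negative. Suppose that~\eqref{eq:goal} fails.

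\paragraph{The prediction.}
Let
\[
 n=\lfloor(1+4\gamma)k\rfloor+1,\qquad
 \ell^*=\lceil(1-\gamma)n\rceil\le n,\qquad
 s_\ell=\Bigl(\frac{1+2\gamma}{\gamma}\Bigr)^{\ell}.
\]
The input $\hat\sigma$ has rounds $\ell=0,\dots,\ell^*$. One \emph{stream packet} arrives in every step of every round.
\begin{itemize}
\item The \emph{first part} of round $\ell$ has $\ell$ steps, with stream value $s_\ell$.
\item The \emph{second part}, present only for $\ell<\ell^*$, has $n$ steps, with stream value $(1+2\gamma)s_\ell=\gamma s_{\ell+1}$. Its first stream packet is preceded, in the same step, by a burst of $B-1$ packets of value $s_\ell$.
\end{itemize}
After round $\ell^*$, a final step brings $B$ packets of value $s_{\ell^*}$.

After any step of a round, let $V$ be the total value of the stream packets so far, let $S$ be the value transmitted by the algorithm, and let $L=V-S$. The current stream packet is a most valuable packet so far, so $S\le V$. Every packet before round $\ell$ has value at most $\gamma s_\ell$, and every round has at most $2n$ steps. At the start of round $\ell$, therefore,
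\begin{equation}\label{eq:past}
 S\le V\le\frac{2n\gamma s_\ell}{1-\gamma}\le3\gamma ns_\ell .
\end{equation}

\paragraph{What smoothness requires.}
Every optimal solution of $\hat\sigma$, or of a prefix, contains all stream packets of that input. To see this, suppose the stream packet of step $t$ is omitted, and assign it to step $t$. If this displaces an earlier stream packet, assign that packet to its own arrival step, and continue. The chain ends at an unused step, or it displaces a burst packet that arrived by step $t$. Such a packet is strictly less valuable than the one added, which contradicts optimality.

Consequently, if the input stops after some step of a round, then $v(\OPT)-D\ge V$. Smoothness gives $(1+\eps)v(\ALG)\ge V$, and hence
\begin{equation}\label{eq:stop}
 V-v(\ALG)\le\eps V .
\end{equation}

\paragraph{The induction.}
We show that in round $\ell$,
\begin{align}
 L&\ge(\ell-\gamma)s_\ell\quad\text{and}\quad S\le4\gamma ns_\ell
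   &&\text{after the first part,}\label{eq:first}\\
 L&\ge(\ell-\gamma+2\gamma n)s_\ell
   &&\text{after the second part.}\label{eq:second}
\end{align}
For $\ell=0$, statement~\eqref{eq:first} is trivial.

Consider the first part of a round $\ell\ge1$, and let $L_0$ be the value of $L$ at its start. Since $\ell\le\ell^*$, we have $n-\ell+1\ge1$ and $n-\ell+1>\gamma n$. So~\eqref{eq:second} for round $\ell-1$ gives
\begin{equation}\label{eq:debt}
\begin{split}
 L_0-(\ell-1)\gamma s_\ell
 &\ge\gamma\bigl(2(n-\ell+1)-1\bigr)s_{\ell-1}\\
 &>\gamma^2ns_{\ell-1}
 =\frac{\gamma^3ns_\ell}{1+2\gamma}\ge2\eps ns_\ell .
\end{split}
\end{equation}
Suppose the algorithm transmits a packet of value $s_\ell$ in this part, for the first time in its $i$-th step, where $i\le\ell$. Stop the input there. By the FIFO rule, all packets from earlier rounds are gone. From the start of the round onward, the algorithm thus earns at most $(i-1)\gamma s_\ell+is_\ell$, while $V$ has grown by $is_\ell$. By~\eqref{eq:debt}, $V-v(\ALG)>2\eps ns_\ell$. But $V\le2ns_\ell$ by~\eqref{eq:past}, which contradicts~\eqref{eq:stop}.

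So the algorithm earns at most $\gamma s_\ell$ in each of these $\ell$ steps. By~\eqref{eq:debt}, $L_0\ge(\ell-1)\gamma s_\ell$, and therefore
\[
 L\ge(\ell-1)\gamma s_\ell+\ell(1-\gamma)s_\ell=(\ell-\gamma)s_\ell .
\]
Also $S\le3\gamma ns_\ell+\ell\gamma s_\ell\le4\gamma ns_\ell$. This proves~\eqref{eq:first}.

Now suppose the algorithm transmits a packet of value $(1+2\gamma)s_\ell$ during the second part of round $\ell$. Stop the input at the first such step. The optimum is at least $Bs_\ell$, whereas the algorithm has no older packets left. By~\eqref{eq:first},
\[
 v(\ALG)\le\bigl(4\gamma n+(n-1)+(1+2\gamma)n\bigr)s_\ell
 \le(1+6\gamma)(2n-1)s_\ell .
\]
Since $2n-1\le(1+4\gamma)(2k+1)$, this implies~\eqref{eq:goal}, contrary to our assumption. So $L$ grows by at least $2\gamma s_\ell$ in each of the $n$ steps, which proves~\eqref{eq:second}.

\paragraph{The final burst.}
Let $\sigma=\hat\sigma$ and $s=s_{\ell^*}$, and take $V$, $S$ and $L$ after round $\ell^*$. Then $v(\OPT)\ge V+Bs$ and $v(\ALG)\le S+Bs$. Consistency and~\eqref{eq:first} give
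\[
 L\le\eps(S+Bs)\le k\Bigl(1+\frac{4\gamma n}{B}\Bigr)s\le(1+\gamma)ks .
\]
The last step is trivial for $k=0$. For $k\ge1$, it holds because $n\le3k$ and $k\le B/3000$. On the other hand,~\eqref{eq:first} also gives
\[
 L\ge(\ell^*-\gamma)s\ge(1-2\gamma)ns>(1-2\gamma)(1+4\gamma)ks\ge(1+\gamma)ks .
\]
This contradiction proves~\eqref{eq:goal}.
\end{proof}

\section{Conclusion and Open Problems}
Perfect consistency in a FIFO buffer forces strict robustness $B$, and $B+2$ is attainable. Allowing the algorithm to fall $k$ packets behind the predicted schedule divides the leading term by $2k+1$. For $k=o(B)$, no deterministic algorithm with the same smoothness does asymptotically better. Randomization improves the dependence on $\eps$ from $1/\eps$ to $1/\sqrt\eps$, and no further.

Our leading constant is tight for deterministic algorithms that are smooth in the one-sided error $D$. For merely consistent algorithms and for randomized algorithms, we have determined the order but not the constant. The exact tradeoff for constant $\eps$ is also open. At its far end lies the classical gap between $1.419$ and $\sqrt3$.

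\end{document}
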